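# The complexity of choosing parameters optimally in interior-point methods for linear programming

Claude

*Autonomous unpublished manuscript*

Santos, Villas-Bôas, Oliveira and Perin select the steplength α, the centering parameter μ and the corrector weight ω by minimizing a merit function over a wide neighborhood of the central path. This subproblem is nonconvex, and their procedure is bounded by O(n³) operations for one value of μ. We ask how hard the subproblem is.

At a feasible iterate with average complementarity m₀ and neighborhood parameter γ, the restrictions ω ≤ 4 and μ ≥ γωm₀/(4(1−γ)) make its sublevel sets connected. It is then solved exactly in O(n) expected operations. The constant γ/(4(1−γ)) is sharp for connectedness.

Suppose next that γ may be relaxed to (1−δ)γ, and ignored once a termination tolerance is met. For bounded μ and ω and fixed δ, a step at least as good as the optimal one is found in nearly linear time, also at infeasible iterates. At feasible iterates, any number of directions can be combined in time δ^{-1/2} times a polynomial. The exponent 1/2 cannot be lowered unless satisfiability has an exponentially faster algorithm than exhaustive search.

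Without the relaxation, the best combination of the classical higher order correctors, with weights of either sign, is NP-hard to approximate for every fixed rational γ.

## 1 Introduction

One factorization of the Newton matrix gives an interior-point method several directions at little cost, and the method must decide how to weight them. Mehrotra [9] uses a heuristic. Colombo and Gondzio [2] add correctors one at a time with a line search. Jarre and Wechs [4] and Mehrotra and Li [10] obtain the weights from a small linear program.

Villas-Bôas and Perin [15], in a self-dual setting, keep the steplength and the centering parameter as variables until the directions are known. Santos, Villas-Bôas, Oliveira and Perin [13] add the weight of the second order corrector. Their Optimized Choice of Parameters Method (OCPM) asks for the global minimizer of a merit function among the steps that end in the wide neighborhood.

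They note that polynomial optimization is NP-hard in general, and they treat their own subproblem, for a fixed μ, by intersecting constraint curves. This leaves a question: is an optimized choice of parameters really a hard global optimization problem? We know of no earlier answer.

We show that the difficulty comes from steps that leave the neighborhood and re-enter it. At feasible iterates, a small amount of centering excludes such steps, and a linear-time algorithm follows (Theorem 1). No smaller amount excludes them (Theorem 4). With higher order correctors and signed weights, they make the problem NP-hard (Theorem 5). A slight widening of the neighborhood restores efficient algorithms (Theorems 2 and 3), and Theorem 6 gives a matching conditional lower bound for the second of these.

Several of our tools have precedents. The passage from Helly's theorem to linear-time optimization is due to Amenta [1]. Replacing a concave term by chords, with a square-root dependence on the accuracy, appears in Vavasis [14]. Pardalos and Vavasis [11] and Matsui [7] showed that a single nonconvex direction can cause NP-hardness. Our encoding of this phenomenon uses the tent-map expansion of the parabola, as in Yarotsky [16]. The additional obstacle in Theorem 5 is that the directions cannot be prescribed, since they are determined by the linear program and the iterate.

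Products of vectors are componentwise, e is the vector of ones, and ‖·‖ is the maximum norm. Theorems 1 and 2 count real operations, and charge unit cost for a polynomial problem of bounded size and degree. The other complexity statements concern rational data in the bit model.

Section 2 defines the subproblem and gives the algorithms. Section 3 contains the negative results, and Section 4 has final remarks.

## 2 The parameter subproblem

### 2.1 Search directions and admissible steps

Consider min{cᵀx : Ax = b, x ≥ 0} with n variables, and its dual with constraints Aᵀy + z = c, z ≥ 0. Fix γ ∈ (0,1) and an iterate w = (x,y,z) with

$$(x,z)>0,\qquad xz\ge\gamma m_0e,\qquad m_0:=x^Tz/n .$$

The *Newton direction* with right-hand side f solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z=0,\qquad z\Delta x+x\Delta z=f. \tag{1}$$

The affine-scaling direction Δw^af has f = −xz, with the negative residuals on the right of the first two equations if w is infeasible. The directions Δw^μ and Δw^ω have f = e and f = −Δx^af Δz^af. In the variables

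$$\theta=(\alpha,s,t):=(\alpha,\alpha\mu,\alpha\omega),$$

the next iterate of OCPM is the affine function w(θ) = w + αΔw^af + sΔw^μ + tΔw^ω.

Put m(θ) = x(θ)ᵀz(θ)/n. The merit function is φ(θ) = (1−α)ρ + m(θ), where ρ is the average absolute linear residual. The wide neighborhood requires

$$x(\theta)\ge0,\qquad z(\theta)\ge0,\qquad m(\theta)\ge(1-\alpha)\rho', \tag{2}$$

$$g_i(\theta):=x_i(\theta)z_i(\theta)-\gamma m(\theta)\ge0,\qquad i=1,\dots,n. \tag{3}$$

The constant ρ′ ∈ [0,m₀] keeps complementarity from falling faster than infeasibility. In [13] the signs of x and z are enforced afterwards by a ratio test. We include them in the subproblem.

**Definition 1.** Let Θ be a polyhedron of parameters containing 0. A step θ ∈ Θ is *admissible* if it satisfies (2) and (3). The infimum of φ over the admissible steps is OPT(γ).

Since 0 is admissible, OPT(γ) ≤ φ₀ := φ(0).

At a feasible iterate ρ = ρ′ = 0 and φ = m. In this case we also apply Definition 1 to w(θ) = w + Σθ_jΔw^j for any list of Newton directions. This includes separate primal and dual weights. By (1),

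$$(x(\theta)-x)^T(z(\theta)-z)=0, \tag{4}$$

so m is affine. For the three directions of OCPM, m(θ) = (1−α)m₀ + s.

### 2.2 Solving the subproblem exactly

For κ ≥ 0 let

$$\Theta_\kappa:=\{(\alpha,s,t):0\le\alpha\le1,\ \ 0\le t\le4\alpha,\ \ \kappa m_0t\le s\le m_0\alpha\},\qquad \kappa_*:=\frac{\gamma}{4(1-\gamma)} .$$

For γ = 1/10, the set Θ_{κ*} asks for ω ≤ 4 and μ ≥ ωm₀/36. The bound μ ≤ m₀ loses nothing at a feasible iterate, because larger values increase φ.

**Theorem 1.** *Let w be feasible and Θ = Θ_{κ\*}. Every admissible step is joined to a global minimizer by an admissible path along which φ does not increase. A global minimizer can be computed in O(n) expected operations.*

*Proof.* For I ⊆ {1,…,n}, let 𝒜_I be the set of θ ∈ Θ with x_i(θ), z_i(θ), g_i(θ) ≥ 0 for all i ∈ I. This set is compact. It meets each plane m = const in a convex set, because {(X,Z) ≥ 0 : XZ ≥ const} is convex.

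We claim that 𝒜_I is star-shaped about 0. Take θ ∈ 𝒜_I and i ∈ I, and write g_i(λθ) = a₀ + a₁λ + a₂λ². Then

$$a_0=x_iz_i-\gamma m_0\ge0,\qquad a_1=-\alpha a_0+(1-\gamma)s-t\,\Delta x_i^{\rm af}\Delta z_i^{\rm af}.$$

The numbers Δx_i^af/x_i and Δz_i^af/z_i add up to −1, so their product is at most 1/4. Hence

$$2a_0+a_1\ \ge\ a_0\Big(2-\alpha-\frac t4\Big)+(1-\gamma)s-\frac{\gamma m_0t}{4}\ \ge\ 0 .$$

For λ ∈ [0,1] it follows that

$$g_i(\lambda\theta)=(1-\lambda)^2a_0+\lambda(1-\lambda)(2a_0+a_1)+\lambda^2g_i(\theta)\ge0 .$$

The remaining constraints are linear, so the claim holds.

Let θ be admissible and θ* optimal. Since m(θ*) ≤ m(θ) ≤ m₀, some λ ∈ [0,1] has m(λθ*) = m(θ). The segment from θ to λθ*, followed by the segment to θ*, is the required path.

Now let θ_I minimize (m,α,t) lexicographically over 𝒜_I. We show that at most five indices of I determine θ_I.

Take m′ < m(θ_I). The convex sets 𝒜_{{i}} ∩ {m = m′}, i ∈ I, have no common point. By Helly's theorem in the plane, at most three of them have none. By star-shapedness, these indices exclude every step with m ≤ m′. There are finitely many triples, so one of them excludes every step with m < m(θ_I).

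In the plane m = m(θ_I), the points lexicographically below θ_I form a convex set. By Helly's theorem again, two more indices exclude this set.

Thus I ↦ θ_I is an LP-type problem of combinatorial dimension at most five. Monotonicity and locality hold because θ_I is the unique minimum of an intersection in a fixed total order. An LP-type problem of bounded combinatorial dimension is solved with O(n) expected violation tests and basis computations [6]. Each of these has bounded size here. □

### 2.3 Solving the subproblem in a slightly wider neighborhood

We now drop the relation between μ and ω. Let δ, ε ∈ (0,1/2].

**Definition 2.** A *(δ,ε)-solution* is a step θ ∈ Θ that satisfies (2), has φ(θ) ≤ OPT(γ), and satisfies at least one of

$$x(\theta)z(\theta)\ge(1-\delta)\gamma\,m(\theta)\,e,\qquad\qquad m(\theta)\le\varepsilon\varphi_0 .$$

In the second case we call the step *terminal*.

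Normalize by

$$X_i=\frac{x_i(\theta)}{x_i},\qquad Z_i=\frac{x_i\,z_i(\theta)}{\gamma\varphi_0},\qquad \tilde m=\frac{m(\theta)}{\varphi_0},$$

so that (3) reads X_iZ_i ≥ m̃. Let σ be the largest power of 1/2 with σ² ≤ δ, and define the grid

$$\mathcal K=\{2^l(1+j\sigma):\ l,j\in\mathbb Z,\ 0\le j<1/\sigma\}.$$

Consecutive grid points a < a′ satisfy

$$(a+a')^2\le4aa'(1+\delta/4). \tag{5}$$

**Lemma 1.** *Let 0 ≤ X, Z ≤ M and u > 0. Let T ≥ max{2, M/u} be a power of two. If XZ ≥ u², then*

$$aX+Z/a\ge2u\qquad\text{for all }a\in\mathcal K\cap[1/T,T]. \tag{6}$$

*Conversely, (6) implies XZ ≥ u²/(1+δ/4).*

*Proof.* The first assertion is the arithmetic-geometric mean inequality.

Assume (6). If Z > T²X, then TX + Z/T < 2Z/T ≤ 2u, which is false. Likewise X ≤ T²Z. So X and Z are positive, and √(Z/X) lies between consecutive grid points a < a′ in [1/T,T]. One of these is within a factor √(a′/a) of it. For that point, (6) gives 2u ≤ √(XZ)(a+a′)/√(aa′). Now apply (5). □

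**Theorem 2.** *Consider the three directions of OCPM at a feasible or infeasible iterate, with α ∈ [0,1], μ ∈ [0,μ_max] and ω ∈ [0,ω_max]. Let M ≥ 2 bound all X_i and Z_i on Θ, and put L = log(M/ε). A (δ,ε)-solution can be computed in*

$$O\big(n\,L^2\,\delta^{-3/2}\log(nL/\delta)\big)$$

*operations.*

*Proof.* Let T be the least power of two above M/√ε. For each level λ = ε(1+δ/2)^j ≤ 1, j ≥ 0, let P_λ be the set of θ ∈ Θ for which every pair (X_i,Z_i) is nonnegative and satisfies (6) with u = √λ. Minimize φ over P_λ subject to

$$\tilde m\le(1+\delta/2)\lambda,\qquad m\ge(1-\alpha)\rho' .$$

Also minimize φ over Θ subject to (2) and m̃ ≤ ε. Return the best point found.

An admissible step with φ ≤ φ₀ has m̃ ≤ 1. By Lemma 1 it is feasible for one of these problems, so the output has φ ≤ OPT(γ). Every point feasible at level λ has

$$X_iZ_i\ge\frac{\tilde m}{(1+\delta/2)(1+\delta/4)}\ge(1-\delta)\tilde m .$$

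Hence the output is a (δ,ε)-solution.

Each P_λ is a polytope in ℝ³ defined by N = O(nLδ^{-1/2}) inequalities. It can be constructed in O(N log N) operations [12] and divided into O(N) simplices. On each simplex the minimization has bounded size and degree. There are O(L/δ) levels, and the terminal problem is treated in the same way. □

*Remark 1.* The proof needs only three affine parameters, a merit function of bounded degree, and a bounded number of side constraints of bounded degree. It therefore also covers separate primal and dual steplengths at fixed μ and ω, a problem set aside in [13, Section 4.1].

**Theorem 3.** *Let w be feasible, and let any list of Newton directions and any polyhedron Θ ∋ 0 be given. A (δ,ε)-solution can be computed in time δ^{-1/2} times a polynomial in the input length, log(1/δ) and log(1/ε).*

*Proof.* By (4), a nonnegative point with m ≤ m₀ has zᵀx(θ) + xᵀz(θ) ≤ 2nm₀. Hence X_i, Z_i ≤ M := 2n/γ.

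Cover [ε,1] by O(δ^{-1/2} log(1/ε)) intervals [a², a′²], where a < a′ ≤ 1 are consecutive grid points and a ≥ √ε/2. On such an interval, the chord of √m̃ is

$$u(\theta)=\frac{\tilde m+aa'}{a+a'} .$$

It is affine in θ. By concavity and (5), it satisfies u ≥ a and m̃/(1+δ/4) ≤ u² ≤ m̃.

For each interval, minimize m over Θ subject to nonnegativity, a² ≤ m̃ ≤ a′², and (6) for every i. Here u = u(θ), and T is the least power of two above 2M/√ε. This is a linear program. So is the terminal problem of Theorem 2.

By Lemma 1, every admissible step with m ≤ m₀ is feasible for one of these programs. Their nonterminal feasible points satisfy X_iZ_i ≥ m̃/(1+δ/4)² ≥ (1−δ)m̃. The best solution is therefore a (δ,ε)-solution.

The grid points used have O(log(T/δ)) bits. Since aX + Z/a is convex in a, a violated inequality (6) is found by binary search. A rational linear program with polynomial facet complexity and a polynomial separation procedure is solvable in polynomial time [3]. □

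Theorems 1 and 3 use feasibility only through (4). They thus apply to the self-dual embedding as well.

The widening can be traded for a random choice of γ.

**Corollary 1.** *Suppose xz ≥ γ₀m₀e. Let γ = γ₀ exp(−2δ−U), with U uniform on [0,1]. A (δ,ε)-solution θ for the parameter γ exp(2δ) is terminal or admissible for γ, and*

$$\mathbb E\,\ln\frac{\max\{\varphi(\theta),\,\mathrm{OPT}(\gamma),\,\varepsilon\varphi_0\}}{\max\{\mathrm{OPT}(\gamma),\,\varepsilon\varphi_0\}}\le2\delta\ln\frac1\varepsilon .$$

*Proof.* The first claim follows from (1−δ)exp(2δ) ≥ 1. The function f(U) = ln max{OPT(γ₀ exp(−U)), εφ₀} is nonincreasing, and varies by at most ln(1/ε) on [0,∞). The expectation is at most ∫₀¹(f(U) − f(U+2δ))dU ≤ 2δ ln(1/ε). □

## 3 Hardness results

From now on w is feasible and γ is a fixed rational number. The *higher order correctors* [8, 9] are Δw¹ = Δw^af and, for j ≥ 2, the Newton directions Δw^j with right-hand sides

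$$-\sum_{l=1}^{j-1}\Delta x^l\Delta z^{j-l}. \tag{7}$$

In particular Δw² = Δw^ω. They are the Taylor coefficients of the feasible curve x(τ)z(τ) = (1−τ)xz.

### 3.1 Technical results

We specify an instance by a subspace ℒ = ker A and a positive vector v of *weights*. We take x = e, y = 0, z = c = v and b = Ae. In this section X_i and Z_i denote the new values of x_i and z_i divided by the old ones.

The primal part of the solution of (1) is P(f/v), where P is the projection onto ℒ that is orthogonal for the weights v. We use direct sums of three kinds of blocks.

* A *single block* has one coordinate and ℒ = ℝ. Its curve is X = 1−τ, Z = 1.

* A *flat block* has weights v₁, v₂ and ℒ = {ξ : v₁ξ₁ + v₂ξ₂ = 0}. Its curve is X_i = 1, Z_i = 1−τ. The direction Δw^μ changes Z_i by 2/(v₁+v₂) and X_i by 1/v_i − 2/(v₁+v₂).

* A *curved block* has weights 1, 1 and ℒ = {ξ : (1+d₀)ξ₁ + (1−d₀)ξ₂ = 0}, for a rational d₀ ∈ (0,1). With ψ = (1−d₀²)/(2d₀), its curve is

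$$X_{1,2}=\frac{1\pm d(\tau)}{1\pm d_0},\qquad Z_i=\frac{1-\tau}{X_i},\qquad d(\tau)=\sqrt{1+\psi^2(1-\tau)^2}-\psi(1-\tau). \tag{8}$$

Dual feasibility of (8) follows from 1 − d² = 2ψ(1−τ)d. The same identity shows that, as ψ → 0, the two pairs (X_i,Z_i) are within O(ψ) of (1, 1−τ) and (1−τ, 1) on the complex disc |τ| ≤ 1. By Cauchy's estimates, their Taylor coefficients are equally close.

The first lemma shows that the higher order correctors can impose an arbitrary polyhedral cone. Consider the steps

$$s\,\Delta w^\mu+\sum_{j=1}^k\theta_j\Delta w^j,\qquad \alpha:=\theta_1\in[0,1],\quad s\ge0,\quad\theta_2,\dots,\theta_k\in\mathbb R. \tag{9}$$

Put θ_{k+1} = 0 and define u ∈ ℝ^k by u_j = θ_{j+1} − αθ_j. Telescoping gives

$$\sum_{j=1}^k\alpha^{k-j}u_j=-\alpha^{k+1}. \tag{10}$$

**Lemma 2.** *Let C be a rational q × k matrix with q ≥ 2/(1−γ), and let R ≥ 2 be rational. In polynomial time one can construct an instance with n = 2k+q+3, m₀ = 1 and xz ≥ γe, such that:*

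*(i) every admissible step (9) with m ≤ γ/2 has s = 0 and Cu ≥ −(‖u‖/R)e;*

*(ii) every step (9) with s = 0, α ≤ 1−1/R, ‖θ‖ ≤ R and Cu ≥ e/R is admissible.*

*Proof.* The *base* consists of k curved blocks with distinct ψ and one single block of weight (1−γ)q − 1 ≥ 1. Add a flat block with weights γ and 4−γ, and q *test coordinates* of weight γ. The average weight is 1, so m = 1 − α + s.

Choose the values ψ small enough that, for s = 0 and ‖θ‖ ≤ R, each pair (X_i,Z_i) of the base is within (1−γ)/(4R) of (1,m) or (m,1). Polynomially many bits suffice.

Let ξ¹,…,ξ^k be the primal Taylor coefficients of the base. We claim that they are linearly independent. With Y = (1−τ)² − 1,

$$\sqrt{1+\psi^2(1-\tau)^2}=\sqrt{1+\psi^2}\,\sum_{j\ge0}\binom{1/2}{j}\Big(\frac{\psi^2}{1+\psi^2}\Big)^jY^j .$$

By the Vandermonde determinant, the nonconstant parts of these k series span Y,…,Y^k modulo τ^{k+1}. Hence they span τ,…,τ^k. The single block accounts for the linear term in (8). This proves the claim.

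We can therefore compute a rational matrix G such that Gξ^j is the j-th column of C. Define ℒ by requiring the test part of a vector to equal ηG times its base part, for a small rational η > 0. The flat block remains a direct summand.

If the columns of B_η form the resulting basis of ℒ and V = diag(v), then

$$P_\eta=B_\eta(B_\eta^TVB_\eta)^{-1}B_\eta^TV,\qquad B_\eta^TVB_\eta\succeq B_0^TVB_0 .$$

Thus P_η = P₀ + O(η). By (7), the primal and dual parts of Δw^j are sums of at most 4^j terms, each involving 2j−1 applications of P_η or I−P_η. So the Taylor coefficients of the base change by O(η). Here and below, the implied constants are at most 2 to a fixed polynomial in the input length.

The curve of test coordinate i therefore satisfies X_i(τ) = 1 + ηΣ_jC_{ij}τ^j + O(η²), coefficientwise up to order k. Also Z_i(τ) = (1−τ)/X_i(τ). For a step with s = 0, we replace τ^j by θ_j and obtain

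$$X_i=1+\eta\sum_jC_{ij}\theta_j+O(\eta^2\|\theta\|),\qquad Z_i=m+\eta\sum_jC_{ij}(\theta_{j+1}-\theta_j)+O(\eta^2\|\theta\|).$$

Consequently

$$mX_i+Z_i-2m=\eta(Cu)_i+O(\eta^2\|\theta\|), \tag{11}$$

$$X_iZ_i-m=\eta(Cu)_i+O\big(\eta^2(\|\theta\|+\|\theta\|^2)\big). \tag{12}$$

(i) At a coordinate of weight γ, admissibility means X, Z ≥ 0 and XZ ≥ m. This implies mX + Z ≥ 2m.

The first coordinate of the flat block has X = 1 + s(1/γ − 1/2) and Z = m − s/2. Hence s(m(1/γ − 1/2) − 1/2) ≥ 0, which forces s = 0 when m ≤ γ/2.

Then α ≥ 1/2, and θ_j = (θ_{j+1} − u_j)/α gives ‖θ‖ ≤ 2^{k+1}‖u‖. For small η, the claim follows from (11).

(ii) The flat block has products γm and (4−γ)m. For small η, the test coordinates are positive and satisfy (3) by (12).

Each base pair is within (1−γ)/(2R) of (1,m) or (m,1). It is therefore positive, with X_iZ_i ≥ m − (1−γ)/R ≥ γm. Its weight is at least 1, so (3) holds there too.

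All requirements on η are met with polynomially many bits. □

The second lemma reduces satisfiability to deciding whether a polytope touches a parabolic cylinder. We assume that clauses are nonempty and contain each variable at most once.

**Lemma 3.** *From a CNF formula with N variables, one can compute in polynomial time an integer K = N + O(√N), a rational Γ = 4^{−N−O(√N)}, and linear inequalities defining a polytope Π ⊆ [0,1]^{K+1} that contains e/2. The function*

$$D(p)=p_0(1-p_0)-\sum_{i=1}^K4^{-i}p_i$$

*takes values in [0,1/4] on Π, and:*

*(i) if the formula is satisfiable, then D(p) = 0 for some p ∈ Π;*

*(ii) otherwise D(p) ≥ Γ for every p that violates each inequality by at most Γ.*

*Proof.* Let B = ⌈√N⌉. Split the variables into ⌈N/B⌉ groups of size at most B. Put a dummy variable after each group, and one more at the end. Number the resulting positions 1,…,K. Set ϑ = 2^{−B−1} and Γ = 4^{−K}ϑ²/(12N²).

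To the positive and negative literals at position i assign the forms

$$\ell_i^+=2p_{i-1}-p_i,\qquad \ell_i^-=2-2p_{i-1}-p_i .$$

Define Π by 0 ≤ p_i ≤ 1, by ℓ_i^± ≥ 0, and by requiring the forms of each clause to sum to at least ϑ. At e/2 every form equals 1/2.

With F(a) = a(1−a), we have ℓ_i⁺ℓ_i⁻ = 4F(p_{i−1}) − F(p_i) − p_i. Hence

$$D(p)=\sum_{i=1}^K4^{-i}\ell_i^+\ell_i^-+4^{-K}F(p_K). \tag{13}$$

This identity and the definition of D give 0 ≤ D ≤ 1/4 on Π.

(i) Extend a satisfying assignment by making the dummy variables true. Start from p_K = 0. Put p_{i−1} = 1 − p_i/2 at true positions and p_{i−1} = p_i/2 at false ones. At each position the false literal has form 0 and the true literal has form 2(1−p_i). By (13), D = 0.

A true position yields a value of at least 1/2, and at most B halvings follow it. Thus p_i ≥ ϑ for all i < K. An original variable has position i ≤ K−2, and so 2(1−p_i) ≥ p_{i+1} ≥ ϑ. Hence p ∈ Π.

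(ii) Every clause has a literal whose form is at least ϑ/(2N). Since the formula is unsatisfiable, two such literals are opposite. They contribute at least 3Γ to (13). All forms lie in [−Γ,3], and F(p_K) ≥ −2Γ, so the other terms contribute at least −2Γ. □

### 3.2 Sharpness and complexity results

We first show that the constant in Theorem 1 is best possible.

**Theorem 4.** *For every κ ∈ [0,κ\*), there is a linear program and a feasible iterate with xz ≥ γm₀e for which the admissible subset of Θ_κ is disconnected and contains a local minimizer that is not global.*

*Proof.* Take a base consisting of a single block of weight 1, a flat block of weights (1+γ)/2 and (3−γ)/2, and a curved block. Its vectors Δx^af, Δx^μ and Δx^ω are linearly independent. Indeed, only Δx^μ is nonzero on the flat block. Of the other two, only Δx^af is nonzero on the single block. Finally, Δx^ω is nonzero on the curved block.

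Take N copies of the base, and four test coordinates of weights γ, 1, 1 and 2−γ. Then m₀ = 1. In ℒ, require the test part to equal G times the average of the N base parts.

Consider a vector that equals r_B on each copy and r_T on the test coordinates. Its projection is equal on the copies, and the common value ξ minimizes

$$N\|\xi-r_B\|_v^2+\|G\xi-r_T\|_v^2$$

over the subspace of the base, where ‖·‖_v is the weighted Euclidean norm. As N → ∞, the three directions on each copy therefore converge to those of the base alone.

By the choice of G, we can prescribe the limiting test values to be

$$X_1=1+\frac r2,\qquad X_{2,3}=1\pm M(t-a\alpha),\qquad X_4=1+M(\kappa t-s).$$

Here r = −α + s/γ − t/4, and a, M > 0 are rational constants with Ma ≥ 1, to be chosen. We may assume that κ is rational, because increasing it slightly does not affect the conclusion for the original Θ_κ.

The Newton equations give

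$$X_i+Z_i=2-\alpha+s/v_i+t\,\xi_i(1+\xi_i),$$

where ξ_i is the coefficient of α in X_i. Thus Z₁ = X₁ and

$$g_1=(1-\gamma)s-\gamma t/4+\gamma r^2/4 .$$

For i = 2,3,4 we have ξ_i(1+ξ_i) ≥ 0.

Choose α* ∈ (0,1) so that the base satisfies its constraints strictly at (α*,0,0). There g₁ > 0. Next choose a ≤ 1/(2+2κ) so small that these strict inequalities persist at θ* = α*(1, κa, a). At θ*, the other test coordinates have X_i = 1 and v_iZ_i ≥ m > γm. Also m(θ*) ≤ 1 − α*/2.

Put χ = γ/4 − (1−γ)κ > 0 and α₁ = min{γχa/2, α*/4}. Suppose a step with α = α₁ and s, t ≥ 0 has X₂, X₃, X₄ ≥ 0. Then

$$|t-a\alpha_1|\le1/M,\qquad s\le\kappa t+1/M .$$

For large M this gives s, t ≤ α₁, and so |r| ≤ 2α₁/γ. Hence

$$g_1\le-\chi a\alpha_1+2/M+\alpha_1^2/\gamma<0$$

once M is large enough.

Fix such an M. By compactness, for large N no admissible step in Θ_κ has α = α₁, while θ* is admissible. The admissible steps with α < α₁ form a nonempty compact set, on which m ≥ 1 − α₁ > m(θ*). A minimizer over this set is local and not global. □

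**Theorem 5.** *Fix a rational γ ∈ (0,1). Given a linear program, a feasible iterate with xz ≥ γm₀e, and k ≤ n, it is NP-hard to distinguish*

$$\mathrm{OPT}(\gamma)\le2^{-n}m_0\qquad\text{from}\qquad\mathrm{OPT}(\gamma)\ge\gamma m_0/2$$

*for the steps (9).*

*Proof.* Apply Lemma 3 to a formula, and put k = K+4. The dimensions of the matrix C below depend only on γ and the formula, so n is known in advance. Let

$$\nu=2^{-n-1},\qquad\varpi=\frac{\nu^2\Gamma}{8k},\qquad a(p)=1-2\nu+\nu p_0,$$

$$U(p)=\Big(\varpi p_0,\dots,\varpi p_K,\ \ 1,\ \ -2a(p),\ \ a(p)^2+\nu^2\big(D(p)-\Gamma/2\big)\Big)\in\mathbb R^k .$$

The map U is affine, because the terms in p₀² cancel. Moreover,

$$\sum_j\alpha^{k-j}U_j(p)=(\alpha-a(p))^2+\nu^2\big(D(p)-\Gamma/2\big)+\varpi\sum_{i=0}^K\alpha^{k-1-i}p_i. \tag{14}$$

For u ∈ ℝ^k, put p = (u₁,…,u_{K+1})/ϖ, and impose the following linear conditions:

* p violates each inequality of Π by at most Γ/2;
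* |u_j − U_j(p)| ≤ ϖ for j = k−1, k;
* ‖u‖ ≤ 3.

Multiply their constant terms by u_{k−2}. This gives a homogeneous system Cu ≥ 0, and CU(p) ≥ ϖe for every p ∈ Π. Repeat rows if necessary, and apply Lemma 2 with R = 2^k/ϖ.

Suppose the formula is satisfiable. Take p ∈ Π with D(p) = 0, and let α = a(p). The value S of (14) lies in [−ν²Γ/2, −ν²Γ/4]. Put λ = α^{k+1}/|S|, so that 2^{−k} ≤ λ ≤ 4/(ν²Γ).

Define θ₁ = α and θ_{j+1} = αθ_j + λU_j(p). Then θ_{k+1} = α^{k+1} + λS = 0, so the vector u of this step is λU(p). We have

$$\|\theta\|\le1+2k\lambda\le R,\qquad Cu\ge e/R,\qquad \nu\le1-\alpha\le2\nu .$$

By Lemma 2(ii), the step with s = 0 is admissible. It has m ≤ 2^{−n}.

Suppose now that the formula is unsatisfiable and that some admissible step has m ≤ γ/2. Then α > 0, so u ≠ 0 by (10). Lemma 2(i), applied to the last group of rows, gives ‖u‖ ≤ 6u_{k−2}.

Divide u by u_{k−2} > 0. Each row is then violated by at most 6/R ≤ ϖ. The corresponding p violates the inequalities of Π by at most Γ, so D(p) ≥ Γ and ‖p‖ ≤ 2. By (14),

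$$\sum_j\alpha^{k-j}u_j\ \ge\ \frac{\nu^2\Gamma}{2}-2(K+1)\varpi-4\varpi\ >\ 0 .$$

By (10) this sum is negative, a contradiction. □

The last result shows that the dependence on δ in Theorem 3 has the right exponent, unless exhaustive search for satisfiability can be improved. As in that theorem, the directions are part of the input.

**Theorem 6.** *Fix a rational γ ∈ (0,1) and η ∈ (0,1/2). Suppose that the problem of Theorem 3, with Θ = ℝ^k and ε = 1/100, can be solved in time δ^{−1/2+η} times a polynomial. Then CNF satisfiability with N variables can be decided in time 2^{(1−2η)N+O(√N)} times a polynomial in the length of the formula.*

*Proof.* Take Π, D and Γ from Lemma 3, and add a variable λ. Define

$$H=3+p_0-3\lambda,\qquad E=-D(p)-\lambda(5+6p_0-9\lambda).$$

The function Q = H² − E is affine in (p,λ).

We use (p,λ)/H as new variables. In these variables h = 1/H is affine, and so is hf for every affine function f of (p,λ). Put

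$$m=8h-1,\qquad x_*=\gamma(1-hQ/8),\qquad M=8N/(1-\gamma).$$

Take the following pairs (x_i,z_i):

* (γ + hf/M, m), for each inequality f ≥ 0 of Π and for f = λ;
* (2m−1, m), (x\*, m+1) and (3m−x\*, 1);
* (x′, m), where x′ makes the sum of all x_i other than 3m−x\* equal to n−3.

Repeat pairs of the first kind until (n−4)(1−γ) ≥ 62.

Let A be the row with 0 at the pair (3m−x\*, 1) and 1 elsewhere. Then Ax is constant, and z varies only by multiples of Aᵀ. Hence all directions of this affine family are Newton directions of one linear program. Direct calculation gives

$$x^Tz=nm,\qquad x_*(m+1)=\gamma(m+h^2E).$$

The current iterate corresponds to p = e/2 and λ = 1. There h = 2, m = 15 and 3/4 ≤ E ≤ 1. If the formula is satisfiable, consider also a point with λ = 0, p ∈ Π and D(p) = 0. There E = 0 and 1 ≤ m ≤ 5/3.

At both points, 0 ≤ hf/M ≤ (1−γ)/2 and 0 < x\* ≤ 2. Therefore x′ ≥ (n−4)(1−γ)/2 − 30 ≥ 1, and all pairs are positive with products at least γm. Thus the iterate lies in the neighborhood, and OPT(γ) ≤ 5/3 if the formula is satisfiable.

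Conversely, let δ = Γ/(200M), and suppose a (δ,ε)-solution has m ≤ 5/3. Nonnegativity gives m ≥ 1/2, so the step is not terminal. It also follows that 3/16 ≤ h ≤ 1/3, and hence 3λ ≤ p₀.

The relaxed constraints give f ≥ −6Mδ for every listed f, and E ≥ −48δ. Then 0 < 5 + 6p₀ − 9λ < 12, and

$$D(p)\le48\delta+72M\delta<\Gamma .$$

By Lemma 3(ii), the formula is satisfiable.

Testing whether the output has m ≤ 5/3 therefore decides satisfiability. Since 1/δ = 4^{N+O(√N)}, the time bound follows. □

## 4 Final remarks

The three-parameter subproblem of OCPM can have local minimizers that are not global. It nevertheless costs only linear time at feasible iterates when ω ≤ 4 and μ ≥ κ\*ωm₀. For bounded parameters and a fixed widening of the neighborhood, it costs nearly linear time at any iterate. If the widenings δ used in successive iterations have a finite sum, all nonterminal iterates remain in one wide neighborhood.

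Our results concern the cost of one choice of parameters. They do not change the known bounds on the number of iterations, and we have not tested the algorithms numerically. We do not know whether Theorem 5 holds when all corrector weights must be nonnegative, or whether the unrestricted three-parameter problem can be solved exactly in nearly linear time.
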